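\documentclass[conference,twoside,10pt]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\bar{\mathcal{A}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{\bf $H^2$ Stabilization of the Heat Equation on\\ Nonsmooth Domains via Modal Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modal boundary controller was recently shown to stabilize the heat equation in the $H^2$ norm on two- and three-dimensional domains of class $C^3$. We remove the restrictions on the boundary and on the dimension. On every bounded domain of $\R^n$, $n\geq2$, we construct a static linear Dirichlet feedback that gives exponential stability at any prescribed rate in $H^2$, in $W^{2,p}$ for $2\leq p<\infty$, and in the max norm, for initial states compatible with the feedback. The feedback is the sum of a finite-dimensional modal term and a volume-potential term, which in general has infinite rank and may act on the whole boundary. The modal term can be computed by a finite-dimensional observer without losing $H^2$ stability. The potential term is not needed for the max norm. For the $H^2$ norm, infinite rank cannot be avoided in general: on a Lipschitz domain, finitely many actuators achieve $H^2$ stability with respect to initial states and constant $L^2$ heat sources if and only if the Dirichlet Laplacian is $H^2$-regular. On a polygon, with or without sources, they do so if and only if the polygon is convex.
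\end{abstract}

\section{Introduction}\label{sec1}

Diffusion and reaction often take place in bodies with corners, edges, or cracks. Near a reentrant corner, the heat flux can be unbounded although the energy is small. It is therefore natural to ask whether boundary feedback can stabilize such a process in a norm that rules out these singularities.

On smooth domains, finite-dimensional boundary stabilization has a long history. Semigroup methods give stable analytic closed loops in $L^2$ \cite{LT} and in $L^q$ \cite{LPT}, and now also cover dynamic boundary conditions \cite{Priyasad}. Explicit modal controllers are designed in \cite{Barbu,Munteanu}, and observer-based ones in \cite{LMP,Liu}. Backstepping is available on balls \cite{VK} and on some nonsymmetric domains \cite{Belhadjoudja}. Extension methods, which go back to \cite{Fursikov} and are developed for Lipschitz domains in \cite{Vazquez}, obtain the state as the restriction of a solution on a larger domain. They can pass the regularity of that solution on to the plant, but the controller then contains an evolution PDE.

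Our starting point is the work of Ouchdiri, Belhadjoudja, Maghenem, Benjelloun, and Saoud \cite{Source}. They prove that the controller of \cite{Munteanu} gives $H^2$ exponential stability when the boundary is of class $C^3$ and the dimension is at most three. They deduce that the max norm decays, with a bound proportional to the $H^2$ norm of the initial state. They leave two cases open: nonsmooth domains, and output feedback, for which a one-dimensional result is given in \cite{LP}.

We treat both cases, in every dimension $n\geq2$.
\begin{itemize}
\item Theorem~\ref{thm1} gives $H^2$ and $W^{2,p}$ stabilization of compatible states, at any rate and on any bounded domain, by a static feedback whose rank is infinite in general. Finite rank suffices for $H^2$ on convex or $C^{1,1}$ domains. It also suffices, on every bounded domain, for a max-norm estimate in terms of the initial max norm.
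\item Theorem~\ref{thm2} shows that the $H^2$ estimate persists when the modal term is computed by a finite-dimensional observer.
\item Theorem~\ref{thm3} is a converse. On a Lipschitz domain without elliptic $H^2$ regularity, no control strategy with finitely many actuators keeps the state continuous in $H^2$ for every constant $L^2$ source, even for a short time. On a nonconvex polygon, the obstruction is present without a source.
\end{itemize}
On smooth domains, estimates like those of Theorem~\ref{thm1} can also be drawn from the semigroup theory cited above. Our main contributions are the static design on arbitrary domains and the converse.

The design uses the input to replace the Dirichlet condition by the boundary condition that a volume potential satisfies. The resulting Laplacian is self-adjoint and has no boundary singularities, and we apply modal decomposition to it. This boundary condition is known in spectral theory, from the work of Kac \cite{Kac} and of Kal'menov and Suragan \cite{KS}; see also \cite{RS}. From \cite{Source} we take the idea of estimating the Laplacian through the time derivative. The observer follows \cite{Sakawa,KF,LMP}. The converse contrasts with the stationary problem, where corner singularities can be cancelled by acting on a small part of the boundary \cite{Niane}. The reason is that, at high temporal frequency, a fixed actuator produces a layer spread along the boundary, whereas the singularity to be cancelled concentrates at points.

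Section~\ref{sec2} collects preliminary results, and Section~\ref{sec3} describes the plant and the controller. Sections~\ref{sec4}--\ref{sec6} contain the three theorems. Section~\ref{sec7} gives an example.

\textit{Notations.} A domain is a nonempty connected open set. A Lipschitz domain lies locally on one side of a Lipschitz graph, and polygons and polyhedra are assumed to be Lipschitz. Function spaces are taken over $\Omega$ unless another set is indicated. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|:=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$. The max norm is $\|\cdot\|_\infty$, and $|\cdot|$ is the Euclidean norm. The space $H^1_0$ is the closure of $C_c^\infty$ in $H^1$, and $H_\Delta:=\{u\in H^1:\Delta u\in L^2\}$ has the norm $\|u\|_{H^1}+\|\Delta u\|$. The letter $c$ denotes positive constants that are independent of time and of the data.

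\section{Preliminaries}\label{sec2}

Throughout, $\Omega\subset\R^n$ is a bounded domain, $n\geq2$, $\lambda\in\R$, and $\bA:=\Delta+\lambda$. We fix a second bounded domain $\cO\supseteq\Omega$, which is a design parameter.

\begin{definition}
Let $2\leq p<\infty$. A bounded domain $\cO$ is \emph{$p$-regular} if every $W\in H^1_0(\cO)$ with $(1-\Delta)W\in L^p(\cO)$ belongs to $W^{2,p}(\cO)$. We say \emph{regular} for $2$-regular.
\end{definition}

Domains of class $C^{1,1}$ are $p$-regular for all such $p$ \cite[Thm.~2.4.2.5]{Grisvard}. Convex domains are regular \cite[Thm.~3.2.1.2]{Grisvard}, and so are Lipschitz domains with a uniform exterior ball condition \cite{Adolfsson}. The two main choices of $\cO$ are $\Omega$ itself and a ball containing $\bar\Omega$. The second is available for every $\Omega$.

\subsection{The Heat Operator}

For $h\in L^2$, let $W\in H^1_0(\cO)$ be the solution of
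\begin{equation}\label{weak}
\int_{\cO}(\nabla W\cdot\nabla\Phi+W\Phi)=\int_\Omega h\Phi
\quad\forall\Phi\in H^1_0(\cO).
\end{equation}
We call $\cG h:=W|_\Omega$ the volume potential of $h$. Let $\cA$ be the restriction of $\bA$ to $D(\cA):=\cG(L^2)$, and let
\[
\cP w:=\cG(1-\Delta)w\quad\forall w\in H_\Delta .
\]
If $\cO=\Omega$, then $\cA$ is the usual Dirichlet operator and $\cP w\in H^1_0$. The next lemma is proved in Appendix~\ref{appA}.

\begin{lemma}\label{lem1}
Let $\nu:=\max\{n,3\}$.
\begin{itemize}
\item[(i)] $\cA$ is self-adjoint, and its graph norm is equivalent to the norm of $H_\Delta$. It has an orthonormal basis of eigenfunctions $\varphi_i$, with eigenvalues $\lambda\geq\mu_1\geq\mu_2\geq\cdots\to-\infty$.
\item[(ii)] A function $w\in H_\Delta$ belongs to $D(\cA)$ if and only if $w-\cP w\in H^1_0$.
\item[(iii)] If $\cO$ is $p$-regular, $w\in D(\cA)$, and $(1-\Delta)w\in L^p$, then
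\begin{equation}\label{elliptic}
\|w\|_{W^{2,p}}\leq c\|(1-\Delta)w\|_p .
\end{equation}
\item[(iv)] For $0<t\leq1$ and $2\leq p\leq q\leq\infty$,
\begin{equation}\label{ultra}
\|e^{t\cA}h\|_q\leq c\,t^{-\frac\nu2(\frac1p-\frac1q)}\|h\|_p .
\end{equation}
\end{itemize}
\end{lemma}

\subsection{The Input Operator}

Fix a finite $r\geq2$ with $r>n/2$. An \emph{actuator profile} is a function in $W^{2,r}(\R^n)$, and is therefore bounded. Given profiles $\theta_1,\dots,\theta_m$ and $N\geq1$, we let $\Theta a:=\sum_ja_j\theta_j|_\Omega$ for $a\in\R^m$. We define $A_o\in\R^{N\times N}$ and $B\in\R^{N\times m}$ by
\begin{equation}\label{AB}
A_o:=\mathrm{diag}(\mu_1,\dots,\mu_N),\ \
B_{ij}:=\langle(\bA-\mu_i)\theta_j,\varphi_i\rangle .
\end{equation}
No normal derivative of $\varphi_i$ appears here. Appendix~\ref{appB} adapts the classical rank argument to this setting and proves the following.

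\begin{lemma}\label{lem2}
Let $\cB$ be an open ball that meets both $\Omega$ and $\R^n\setminus\bar\Omega$. Let $m$ be the largest number of repetitions of a value in $\mu_1,\dots,\mu_N$. There are $\theta_1,\dots,\theta_m\in C_c^\infty(\cB)$ such that $(A_o,B)$ is controllable.
\end{lemma}

\section{Problem Formulation}\label{sec3}

The plant is
\begin{equation*}
\Sigma:\left\{
\begin{aligned}
&\partial_tu=\Delta u+\lambda u+f&&\text{in }\Omega,\\
&u=v&&\text{on }\partial\Omega,\\
&u(0)=u_o,
\end{aligned}\right.
\end{equation*}
where $v$ is the input and $f\in L^2$ is an unknown source that is constant in time. The case $f=0$ is the plant of \cite{Source}. Since $\partial\Omega$ is arbitrary, we represent the input by a function $v(t)\in H^1$, and the boundary condition means $u(t)-v(t)\in H^1_0$. On a Lipschitz domain, this is equality of traces.

\begin{definition}
Let $J=[0,T]$ or $J=[0,\infty)$. A \emph{solution} on $J$ is a function $u\in C(J;H_\Delta)\cap C^1(J;L^2)$ that satisfies $\Sigma$. It is \emph{strong} if, in addition, $u\in C(J;H^2)$.
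\end{definition}

Strong solutions are the ones used in \cite{Source}. Given $\sigma>0$, we seek a feedback for which the solutions are strong and satisfy
\begin{equation}\label{goal}
\|u(t)\|_{H^2}\leq\Gamma\big(e^{-\sigma t}\|u_o\|_{H^2}+\|f\|\big)\quad\forall t\geq0,
\end{equation}
with $\Gamma$ independent of $u_o$ and $f$.

\subsection{The Controller}

Write $[h]:=(\langle h,\varphi_i\rangle)_{i\leq N}\in\R^N$, $u_i:=\langle u,\varphi_i\rangle$, and $U:=[u]$. We choose $N$, the profiles, and $K\in\R^{m\times N}$ so that, with $F:=A_o+BK$,
\begin{equation}\label{design}
\mu_{N+1}<-\sigma\quad\text{and}\quad F+\sigma I\text{ is Hurwitz}.
\end{equation}
By Lemma~\ref{lem2} and pole placement, this is possible for all $\Omega$, $\cO$, $\lambda$, and $\sigma$. The feedback is
\begin{equation}\label{law}
v:=\xi+\cP(u-\xi),\qquad\xi:=\Theta KU .
\end{equation}
We call $u_o\in H_\Delta$ \emph{compatible} if $u_o-v(0)\in H^1_0$.

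\begin{remark}\label{rem1}
If $\cO=\Omega$, the second term of \eqref{law} vanishes on $\partial\Omega$, and the input has rank at most $m$. If $\Omega$ is Lipschitz, $\bar\Omega\subset\cO$, and $G$ is the Dirichlet Green function of $1-\Delta$ on $\cO$, then Green's formula gives, for $w\in H^2$ and $x\in\Omega$,
\[
(w-\cP w)(x)=\int_{\partial\Omega}\big(G(x,\cdot)\partial_{\mathbf n}w-w\,\partial_{\mathbf n}G(x,\cdot)\big).
\]
So the boundary values of $\cP w$ depend only on the value and flux of $w$ at the boundary. Like a Robin law, \eqref{law} is an instantaneous relation between boundary quantities. Its well-posedness is part of Theorem~\ref{thm1}.
\end{remark}

Set $w:=u-\xi$. Then $u-v=w-\cP w$, so by Lemma~\ref{lem1}(ii) the boundary condition is equivalent to $w\in D(\cA)$. Hence $\partial_tu=\cA w+\bA\xi+f$, and
\begin{equation}\label{modes}
\dot u_i=\mu_iu_i+\langle(\bA-\mu_i)\xi+f,\varphi_i\rangle\quad\forall i\geq1 .
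\end{equation}
With $g:=\bA\xi-\partial_t\xi+f$, every closed-loop solution thus satisfies the cascade
\begin{equation*}
\Sigma_w:\left\{
\begin{aligned}
&\dot U=FU+[f],&&U(0)=[u_o],\\
&\partial_tw=\cA w+g,&&w(0)=u_o-\Theta K[u_o].
\end{aligned}\right.
\end{equation*}

\section{$H^2$ Exponential Stability}\label{sec4}

\begin{theorem}\label{thm1}
Let $\Omega\subseteq\cO$ be bounded domains of $\R^n$, let $\sigma>0$, and let \eqref{design} hold. For every $f\in L^2$ and every compatible $u_o$, the system $\Sigma$ with the feedback \eqref{law} has a unique solution on $[0,\infty)$. The following hold, with constants independent of $u_o$ and $f$.
\begin{itemize}
\item[(i)] If $\cO$ is regular, the solution is strong and satisfies \eqref{goal}.
\item[(ii)] If $\cO$ is $p$-regular, $2\leq p\leq r$, $u_o\in W^{2,p}$, and $f\in L^p$, then, for $t\geq0$,
\begin{equation}\label{W2p}
\|u(t)\|_{W^{2,p}}\leq\Gamma_p\big(e^{-\sigma t}\|u_o\|_{W^{2,p}}+\|f\|_p\big).
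\end{equation}
\item[(iii)] For any $\cO$, if $f=0$, then, for $t>0$,
\begin{align}
\|u(t)\|_\infty&\leq\Gamma e^{-\sigma t}\|u_o\|_\infty,\label{max1}\\
\|u(t)\|_\infty&\leq\Gamma(1+t^{-\nu/4})e^{-\sigma t}\|u_o\|.\label{max2}
\end{align}
\end{itemize}
\end{theorem}

With $\cO$ a ball and the smooth profiles of Lemma~\ref{lem2}, a single feedback gives all these estimates, for every $p\in[2,\infty)$, on an arbitrary bounded domain. With $\cO=\Omega$, a finite-rank feedback gives \eqref{max1}--\eqref{max2}.

\begin{remark}
The main theorem of \cite{Source} in two and three dimensions is a special case. Take $\cO=\Omega$ of class $C^3$ and $r=2$. Let $\theta_j$ be an $H^2$ extension of $\partial_{\mathbf n}\varphi_j$, and let $K$ be the gain of \cite{Munteanu}. Then $B_{ij}=-\int_{\partial\Omega}\theta_j\partial_{\mathbf n}\varphi_i$, and $F$ is the matrix assumed to be Hurwitz in \cite{Source}. So \eqref{design} holds for small $\sigma$.
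\end{remark}

\subsection{Proof of Theorem \ref{thm1}}

We rely on the following lemma, which is proved in the next two subsections.

\begin{lemma}\label{lem3}
Let \eqref{design} hold. There is a strongly continuous semigroup $S$ on $L^2$ such that, for $f\in L^2$ and compatible $u_o$, the closed loop has a unique solution, and
\begin{align}
u(t)&=S(t)u_o+\int_0^tS(\tau)f\,d\tau,\label{rep1}\\
\partial_tu(t)&=S(t)(\bA u_o+f).\label{rep2}
\end{align}
Moreover, for $t>0$ and $2\leq p\leq q\leq\infty$,
\begin{equation}\label{Spq}
\|S(t)h\|_q\leq c\big(1+t^{-\frac\nu2(\frac1p-\frac1q)}\big)e^{-\sigma t}\|h\|_p .
\end{equation}
\end{lemma}

Item (iii) is \eqref{Spq} with $q=\infty$ and $p\in\{2,\infty\}$. For item (ii), we apply \eqref{Spq} with $q=p$ to \eqref{rep1}--\eqref{rep2} and get
\begin{equation}\label{uut}
\|u(t)\|_p+\|\partial_tu(t)\|_p\leq c\big(e^{-\sigma t}\|u_o\|_{W^{2,p}}+\|f\|_p\big).
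\end{equation}
Since $2\leq p\leq r$, we have $\|\xi\|_{W^{2,p}}\leq c|U|\leq c\|u\|_p$. The heat equation gives
\[
(1-\Delta)w=(1+\lambda)u-\partial_tu+f-(1-\Delta)\xi .
\]
By \eqref{elliptic}, $\|w(t)\|_{W^{2,p}}$ is therefore bounded by a multiple of the right-hand side of \eqref{uut}. As $u=w+\xi$, \eqref{W2p} follows. For $p=2$ this is \eqref{goal}. In that case, \eqref{elliptic} also shows that $w$, being continuous in $D(\cA)$, is continuous in $H^2$. This proves item (i). \hfill$\blacksquare$

\subsection{Proof of \eqref{rep1}--\eqref{rep2}}

Uniqueness follows from $\Sigma_w$. For existence, take any $u_o,f\in L^2$. Solve the first line of $\Sigma_w$, which determines $\xi=\Theta KU$ and $g$, and set
\begin{equation}\label{duhamel}
w(t):=e^{t\cA}w(0)+\int_0^te^{(t-\tau)\cA}g(\tau)\,d\tau
\end{equation}
and $u:=w+\xi$. Projecting on $\varphi_1,\dots,\varphi_N$ gives
\[
\tfrac{d}{dt}[u]=A_o[u]+BKU+[f].
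\]
Thus $[u]-U$ solves a homogeneous linear equation with zero initial value, and $[u]=U$. For $f=0$, define $S(t)u_o:=u(t)$. The cascade is autonomous, and $(U,w)=([u],u-\Theta K[u])$ at all times. Hence $S$ is a strongly continuous semigroup.

Now let $u_o$ be compatible, so that $w(0)\in D(\cA)$. The function $g$ is smooth in time with values in $L^2$. Therefore $w$ is continuous in $D(\cA)$ and continuously differentiable in $L^2$, it solves the second line of $\Sigma_w$, and
\[
\partial_tw(t)=e^{t\cA}\partial_tw(0)+\int_0^te^{(t-\tau)\cA}\partial_tg(\tau)\,d\tau;
\]
see \cite[Cor.~4.2.5]{Pazy} and its proof. So $u$ is a closed-loop solution. Also, $(\dot U,\partial_tw)$ solves the cascade, in the sense of \eqref{duhamel}, with zero source and initial state $\partial_tu(0)=\bA u_o+f$. This is \eqref{rep2}. Integrating \eqref{rep2} for $u_o=0$ and using linearity gives \eqref{rep1}.

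\begin{remark}
For $t>0$, both terms in \eqref{duhamel} lie in $D(\cA)$ for any $w(0)\in L^2$. So $S(t)h$ is compatible for all $h\in L^2$ and $t>0$. In particular, compatible states are dense in $L^2$, and Theorem~\ref{thm1} applies to every $L^2$ trajectory from any positive time on.
\end{remark}

\subsection{Proof of \eqref{Spq}}

Let $f=0$ and $u_o=h$. By \eqref{design}, $|U(t)|+|\dot U(t)|\leq ce^{-\sigma t}\|h\|$, so
\begin{equation}\label{xig}
\|\xi(t)\|_\infty+\|g(t)\|_r\leq ce^{-\sigma t}\|h\| .
\end{equation}

$\bullet$ \textit{Decay in $L^2$}: let $\Pi_N$ be the orthogonal projection on the span of $\varphi_1,\dots,\varphi_N$. We have $\|\Pi_Nw\|\leq|U|+\|\xi\|$. By \eqref{duhamel} and \eqref{xig}, $\|(I-\Pi_N)w(t)\|$ is at most
\[
c\Big(e^{\mu_{N+1}t}+\int_0^te^{\mu_{N+1}(t-\tau)}e^{-\sigma\tau}d\tau\Big)\|h\| .
\]
Since $\mu_{N+1}<-\sigma$, we obtain $\|S(t)h\|\leq ce^{-\sigma t}\|h\|$.

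$\bullet$ \textit{Times $t\leq1$}: the difference $S(t)h-e^{t\cA}h$ equals
\[
\xi(t)-e^{t\cA}\xi(0)+\int_0^te^{(t-\tau)\cA}g(\tau)\,d\tau .
\]
By \eqref{ultra} and \eqref{xig}, its max norm is at most
\[
c\Big(1+\int_0^1\tau^{-\nu/(2r)}d\tau\Big)\|h\|,
\]
and the integral is finite because $r>\nu/2$. As $\Omega$ is bounded, this and \eqref{ultra} give \eqref{Spq} for $t\leq1$.

$\bullet$ \textit{Times $t\geq1$}: writing $S(t)=S(1)S(t-1)$ gives
\[
\|S(t)h\|_\infty\leq c\|S(t-1)h\|\leq ce^{-\sigma t}\|h\|,
\]
which completes the proof of Lemma~\ref{lem3}. \hfill$\blacksquare$

\section{Output Feedback}\label{sec5}

Let $\cO$ be regular, and let $y=\cC u$, where $\cC:H^2\to\R^{m'}$ is linear and bounded. Set $C_o:=(\cC\varphi_1,\dots,\cC\varphi_N)$, and suppose that $L\in\R^{N\times m'}$ is such that
\begin{equation}\label{detect}
A_o-LC_o+\sigma I\text{ is Hurwitz}.
\end{equation}
Such a pair $(\cC,L)$ always exists. Indeed, the outputs
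\[
y_j:=\langle u,\Delta\theta_j\rangle-\langle\Delta u,\theta_j\rangle,\quad j\leq m,
\]
give $C_o=B^\top$, and $L=-K^\top$ gives $A_o-LC_o=F^\top$. On a Lipschitz domain, these are the boundary measurements $\int_{\partial\Omega}(u\,\partial_{\mathbf n}\theta_j-\theta_j\partial_{\mathbf n}u)$. Interior point values satisfying \eqref{detect} are also allowed when $n\leq3$.

Let $M\geq N$. Let $L_i$ be the $i$-th row of $L$ for $i\leq N$, and $L_i:=0$ for $i>N$. The observer has state $\hat u\in\R^M$, whose first $N$ entries form $\hat U$. The controller is
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat u}_i&=\mu_i\hat u_i+\langle(\bA-\mu_i)\xi,\varphi_i\rangle+L_i(y-\hat y),\\
\hat y&:=\cC\xi+\textstyle\sum_{i\leq M}(\hat u_i-\langle\xi,\varphi_i\rangle)\,\cC\varphi_i,\\
v&:=\xi+\cP(u-\xi),\qquad\xi:=\Theta K\hat U .
\end{aligned}
\end{equation}
If $\Omega$ is regular and $\cO=\Omega$, this is a finite-dimensional controller driven by $y$ alone. Otherwise, the term $\cP(u-\xi)$ still has to be evaluated; see Remark~\ref{rem1}.

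\begin{theorem}\label{thm2}
Let $\cO$ be regular, and let \eqref{design} and \eqref{detect} hold. For every sufficiently large $M$, there is $\Gamma>0$ with the following property. For all $f\in L^2$, $\hat u(0)\in\R^M$, and $u_o\in H^2$ with $u_o-v(0)\in H^1_0$, the system $\Sigma$ with the controller \eqref{obs} has a unique strong solution, and, for $t\geq0$,
\begin{multline*}
\|u(t)\|_{H^2}+|\hat u(t)|\\
\leq\Gamma\big(e^{-\sigma t}(\|u_o\|_{H^2}+|\hat u(0)|)+\|f\|\big).
\end{multline*}
\end{theorem}

\subsection{Proof of Theorem \ref{thm2}}

As before, the boundary condition means $w:=u-\xi\in D(\cA)$, and \eqref{modes} holds. By \eqref{elliptic}, each component of $\cC\cG$ is the inner product with a fixed element of $L^2$. Hence
\[
\varepsilon_j:=\|\cC\cG(I-\Pi_j)\|_{L^2\to\R^{m'}}\to0\quad\text{as }j\to\infty .
\]
Since $\cG^{-1}=1+\lambda-\cA$ commutes with $\Pi_j$, we have
\begin{equation}\label{tail}
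|\cC(I-\Pi_j)w|\leq\varepsilon_j\|(I-\Pi_j)\cG^{-1}w\| .
\end{equation}

$\bullet$ \textit{Well-posedness}: in the variable $X=(w,\hat u)\in L^2\times\R^M$, the closed loop reads $\dot X=\cA_MX+(f,0)$. Here $\cA_M=\mathrm{diag}(\cA,0)+\mathcal Q$ has domain $D(\cA)\times\R^M$, and $\|\mathcal QX\|\leq c_M(|\hat u|+|\cC w|)$. By \eqref{tail}, for every $j$,
\[
|\cC w|\leq\varepsilon_j\|\cG^{-1}w\|+c_j\|w\| .
\]
So $\mathcal Q$ has relative bound zero, and $\cA_M$ generates an analytic semigroup $S_M$ \cite[Thm.~III.2.10]{EN}. Its graph norm is equivalent to that of $\mathrm{diag}(\cA,0)$, hence to $\|u\|_{H^2}+|\hat u|$, and its resolvent is compact.

$\bullet$ \textit{Location of the spectrum}: after complexification, let $\cA_MX=sX$ with $\mathrm{Re}\,s\geq-\sigma$. Set $\tilde u_i:=u_i-\hat u_i$, $\tilde U:=U-\hat U$, and $\zeta:=\cC(I-\Pi_M)w$. For $N<i\leq M$, \eqref{modes} and \eqref{obs} give $s\tilde u_i=\mu_i\tilde u_i$, so $\tilde u_i=0$. Hence $y-\hat y=C_o\tilde U+\zeta$, and
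\begin{align*}
s\tilde U&=(A_o-LC_o)\tilde U-L\zeta,\\
s\hat U&=F\hat U+L(C_o\tilde U+\zeta).
\end{align*}
By \eqref{design} and \eqref{detect},
\begin{equation}\label{small}
|\tilde U|+(1+|s|)|\hat U|\leq c|\zeta|,
\end{equation}
where, in this step, $c$ is independent of $s$ and $M$. Next, $(s-\cA)w=(\bA-s)\xi$, and the right-hand side has $L^2$ norm at most $c|\zeta|$ by \eqref{small}. Thus \eqref{tail} gives
\[
|\zeta|\leq c\,\varepsilon_M|\zeta|\,\sup_{i>N}\frac{1+\lambda-\mu_i}{-\sigma-\mu_i}.
\]
The supremum is finite, so $\zeta=0$ once $M$ is large. Then \eqref{small} gives $\hat U=U=0$ and $\xi=0$. Therefore $\Pi_Nw=0$ and $(s-\cA)w=0$, which forces $w=0$. Finally, $\hat u_i=u_i=0$ for all $i\leq M$, so $X=0$.

$\bullet$ \textit{Decay}: the spectrum of $\cA_M$ is discrete and lies in a left-opening sector, so its spectral bound is less than $-\sigma$. For an analytic semigroup, the growth bound equals the spectral bound \cite[Cor.~IV.3.12]{EN}. Hence $\|S_M(t)\|\leq ce^{-\sigma t}$. Duhamel's formula and the identity
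\[
\cA_MX(t)=S_M(t)\cA_MX(0)+(S_M(t)-I)(f,0)
\]
give the claimed estimate in the graph norm. \hfill$\blacksquare$

\section{Finitely Many Actuators}\label{sec6}

In this section, $\Omega$ is Lipschitz. Let
\[
\cD:=H^1_0\cap H_\Delta,\qquad X_0:=H^1_0\cap H^2,
\]
where $X_0$ carries the $H^2$ norm. Then $\Omega$ is regular exactly when $\cD=X_0$. A weaker property is the a priori inequality
\begin{equation}\label{apriori}
\|w\|_{H^2}\leq c\|\Delta w\|\quad\forall w\in X_0 .
\end{equation}
It holds on all polygons and three-dimensional polyhedra, convex or not, because there $\sum_{i,j}\|w_{x_ix_j}\|^2=\|\Delta w\|^2$ for $w\in X_0$; see \cite[Sec.~4.3.1]{Grisvard} and \cite{CD}. Such a domain is not regular if it has a corner, or in three dimensions an edge, of angle $\omega>\pi$. Indeed, in polar coordinates $(\rho,\vartheta)$ about it, a smooth cutoff of $\rho^{\pi/\omega}\sin(\pi\vartheta/\omega)$ lies in $\cD\setminus X_0$.

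Let $V\subset L^2(\partial\Omega)$ be a finite-dimensional subspace, spanned by the available actuators. We call $(u_o,f)$ \emph{admissible} if, for some $T>0$ and some input with boundary values in $V$, the system $\Sigma$ has a strong solution on $[0,T]$. The time and the input may depend on $(u_o,f)$ in any way.

\begin{theorem}\label{thm3}
Let $\Omega\subset\R^n$, $n\geq2$, be a bounded Lipschitz domain that is not regular, and let $\dim V<\infty$.
\begin{itemize}
\item[(a)] There is $f\in L^2$ such that $(0,f)$ is not admissible.
\item[(b)] If \eqref{apriori} holds, then every closed subspace $Y\subset X_0$ of finite codimension contains some $u_o$ such that $(u_o,0)$ is not admissible.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $\Omega$ be a bounded Lipschitz domain and $\sigma>0$. The following are equivalent.
\begin{itemize}
\item[(1)] $\Omega$ is regular.
\item[(2)] For some bounded linear feedback $\mathcal K:H^2\to L^2(\partial\Omega)$ of finite rank, the closed loop has a strong solution satisfying \eqref{goal} for every $f\in L^2$ and every $u_o\in H^2$ with $u_o|_{\partial\Omega}=\mathcal Ku_o$.
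\end{itemize}
If \eqref{apriori} holds, the equivalence remains true when (2) is restricted to $f=0$. For a polygon, either form of (2) is equivalent to convexity.
\end{corollary}

Indeed, (1) implies (2) by Theorem~\ref{thm1} with $\cO=\Omega$. The converse follows from Theorem~\ref{thm3}, with $Y=X_0\cap\ker\mathcal K$ in case (b).

\subsection{Proof of Theorem \ref{thm3}}

By the spectral theorem for the Dirichlet Laplacian, $k^2-\Delta:\cD\to L^2$ is bijective for $k>0$, and
\begin{equation}\label{res}
\max\{k^2\|w\|,\|\Delta w\|\}\leq\|(k^2-\Delta)w\|\quad\forall w\in\cD .
\end{equation}
Also, $\bA:\cD\to L^2$ has a finite-dimensional kernel and a range of finite codimension.

In case (a), let $\cE:=\{0\}\times L^2$. In case (b), replace $Y$ by its intersection with the $L^2$-orthogonal complement of that kernel, and let $\cE:=Y\times\{0\}$. By \eqref{apriori}, we then have $\|u_o\|_{H^2}\leq c\|\Delta u_o\|\leq c\|\bA u_o\|$ on $Y$. In both cases,
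\[
(u_o,f)\mapsto h:=\bA u_o+f
\]
is an isomorphism from $\cE\subset H^2\times L^2$ onto a closed subspace $\cH$ of $L^2$. Suppose, for a contradiction, that every element of $\cE$ is admissible.

\begin{lemma}\label{lem4}
Under this supposition,
\begin{equation}\label{defect}
\dim(\cD/X_0)<\infty .
\end{equation}
Moreover, for all sufficiently large $k$ and all $h\in\cH$, there is $w\in X_0$ such that
\begin{equation}\label{approx}
\|(k^2-\Delta)w-h\|\leq\tfrac12\|h\| .
\end{equation}
\end{lemma}

We first finish the proof of the theorem. By \eqref{defect}, $\cH$ has finite codimension in $L^2$. So does $(k^2-\Delta)X_0$, which is therefore closed, being the range of a bounded operator. It is a proper subspace because $X_0\neq\cD$. Choose $\psi_k$ orthogonal to it, with $\|\psi_k\|=1$. For $\phi\in C_c^\infty$,
\[
\langle\psi_k,\phi\rangle=k^{-2}\langle\psi_k,\Delta\phi\rangle\to0\quad\text{as }k\to\infty,
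\]
so $\psi_k\to0$ weakly. Let $h_k$ be the orthogonal projection of $\psi_k$ on $\cH$. Since $\dim\cH^\perp<\infty$, we have $\|h_k\|\to1$. With $w_k$ given by \eqref{approx},
\[
\|h_k\|^2=\langle h_k-(k^2-\Delta)w_k,\psi_k\rangle\leq\tfrac12\|h_k\|,
\]
which is a contradiction. \hfill$\blacksquare$

\subsection{Proof of \eqref{defect}}

Only traces of $H^2$ functions occur as boundary values of strong solutions, so we may assume that $V$ consists of such traces. Let $X_V:=\{z\in H^2:z|_{\partial\Omega}\in V\}$. This closed subspace of $H^2$ contains $X_0$ with finite codimension.

$\bullet$ \textit{A uniform time and bound}: for $T>0$, the strong solutions on $[0,T]$ with data in $\cE$ and boundary values in $V$ form a closed subspace of $C([0,T];X_V)\cap C^1([0,T];L^2)$. The map from a solution to its data $(u_o,f)$ is linear and bounded. The ranges of these maps for $T=1,\frac12,\frac13,\dots$ cover $\cE$, so one of them is not meager. By the open mapping theorem \cite[Thm.~2.11]{Rudin}, that map is onto and open. Thus there is $T>0$ such that each datum in $\cE$ has a solution with
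\begin{equation}\label{unif}
\|u(t)\|_{H^2}+\|\partial_tu(t)\|\leq c\|h\|\quad\forall t\in[0,T].
\end{equation}
From here on, $k$ is large, $s:=k^2+\lambda$, and $c$ is independent of $k$ and $h$. Note that $s-\bA=k^2-\Delta$. Define
\[
z:=s\int_0^Te^{-st}(u(t)-u_o)\,dt\in X_V .
\]
Since $\partial_t(u-u_o)=\bA(u-u_o)+h$, integration by parts gives
\[
(k^2-\Delta)z=(1-e^{-sT})h-se^{-sT}(u(T)-u_o).
\]
By \eqref{unif}, $\|u(t)-u_o\|\leq ct\|h\|$. Therefore
\begin{equation}\label{z}
\begin{gathered}
\|z\|_{H^2}\leq c\|h\|,\qquad\|z\|\leq ck^{-2}\|h\|,\\
\|(k^2-\Delta)z-h\|\leq\tfrac14\|h\| .
\end{gathered}
\end{equation}
To prove \eqref{defect}, it suffices to find one $k$ for which $(k^2-\Delta)X_V$ has finite codimension in $L^2$.

$\bullet$ \textit{Case (a)}: here $\cH=L^2$. Apply \eqref{z} to $h$, then to the remainder $h-(k^2-\Delta)z$, and so on. The resulting series converges in $X_V$, and shows that $(k^2-\Delta)X_V=L^2$.

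$\bullet$ \textit{Case (b)}: write $X_V=Y\oplus Y'$ with $\dim Y'<\infty$. Decompose $\phi\in X_V$ as $u_o+y'$, and take a solution from $u_o$ that satisfies \eqref{unif}. Integration by parts gives
\[
\phi=(k^2-\Delta)\int_0^Te^{-st}u(t)\,dt+y'+e^{-sT}u(T).
\]
The integral and $y'$ have $H^2$ norm at most $c\|\phi\|_{H^2}$. For large $k$, the last term, which lies in $X_V$, has $H^2$ norm at most $\frac12\|\phi\|_{H^2}$. Iterating on that term, we obtain
\[
X_V\subset(k^2-\Delta)X_V+Y' .
\]
By \eqref{apriori} and \eqref{res}, $(k^2-\Delta)X_0$ is closed in $L^2$. The right-hand side above is the sum of this space and a finite-dimensional one, so it is closed too. It contains $C_c^\infty$, and hence equals $L^2$. This proves \eqref{defect}.

\subsection{Proof of \eqref{approx}}

We correct the function $z$ in \eqref{z} so that its trace vanishes. Write $\|\cdot\|_\partial$ for the norm of $L^2(\partial\Omega)$. Fix a linear extension map $b\mapsto\bar b$ from $V$ to $H^2$. Since $\dim V<\infty$, we have $\|\bar b\|_{H^2}\leq c\|b\|_\partial$.

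$\bullet$ \textit{The singularities lie in a finite set}: multiplication by a function in $C^\infty(\R^n)$ preserves both $\cD$ and $X_0$. In particular, each coordinate $x_i$ acts linearly on the finite-dimensional space $\cD/X_0$. By the Cayley--Hamilton theorem, there is a nonzero real polynomial $Q_i$ with $Q_i(x_i)\cD\subset X_0$. The polynomial $Q(x):=\sum_iQ_i(x_i)^2$ has a finite zero set $Z\subset\R^n$, and $Q\cD\subset X_0$. If $\chi\in C^\infty(\R^n)$ vanishes near $Z$, then $\chi/Q$ is smooth, so
\begin{equation}\label{local}
\chi\cD\subset X_0 .
\end{equation}
Let $\varepsilon>0$. Since $n\geq2$, the set $Z\cap\partial\Omega$ has zero surface measure. By dominated convergence on a basis of $V$, we can choose such a $\chi$, independent of $k$, with
\begin{equation}\label{chi}
\|(1-\chi)b\|_\partial\leq\varepsilon\|b\|_\partial\quad\forall b\in V .
\end{equation}
Below, $c$ is independent of $\varepsilon$, while $c_\varepsilon$ may depend on it.

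$\bullet$ \textit{A boundary-layer estimate}: let $\Omega_k$ be the set of points of $\Omega$ within distance $1/k$ of $\partial\Omega$. Integrating along vertical segments in the Lipschitz charts gives, for $\phi\in H^1$,
\[
\|\phi\|_{L^2(\Omega_k)}\leq c\big(k^{-1/2}\|\phi\|_\partial+k^{-1}\|\nabla\phi\|\big).
\]
Mollifying the indicator of the $1/(2k)$-neighborhood of $\partial\Omega$ at scale $1/(4k)$ gives a smooth function $\eta_k$. It equals $1$ near $\partial\Omega$, vanishes on $\Omega\setminus\Omega_k$, and has derivatives of order $j\leq2$ bounded by $ck^j$. By the product rule, for $\phi\in H^2$,
\begin{multline}\label{layer}
k^2\|\eta_k\phi\|+k\|\nabla(\eta_k\phi)\|+\|\Delta(\eta_k\phi)\|\\
\leq c\big(k^{3/2}\|\phi\|_\partial+k\|\phi\|_{H^2}\big).
\end{multline}

$\bullet$ \textit{The size of the trace}: let $b:=z|_{\partial\Omega}\in V$. Let $d\in H^1$ solve $(k^2-\Delta)d=0$ with trace $b$. It minimizes $k^2\|d\|^2+\|\nabla d\|^2$ among the functions with this trace. Comparing with $\eta_k\bar b$ and using \eqref{layer}, we find
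\begin{equation}\label{dH1}
\|d\|_{H^1}\leq ck^{1/2}\|b\|_\partial .
\end{equation}
The trace inequality $\|b\|_\partial^2\leq c\|d\|\,\|d\|_{H^1}$ \cite[Thm.~1.5.1.10]{Grisvard} then yields $\|b\|_\partial\leq ck^{1/2}\|d\|$. On the other hand, $z-d\in\cD$, so \eqref{res} and \eqref{z} give
\[
\|d\|\leq\|z\|+k^{-2}\|(k^2-\Delta)z\|\leq ck^{-2}\|h\| .
\]
Consequently,
\begin{equation}\label{b}
\|b\|_\partial\leq ck^{-3/2}\|h\| .
\end{equation}

$\bullet$ \textit{Removal of the trace}: set
\[
\ell:=\chi d+\eta_k(1-\chi)\bar b .
\]
Since $d-\bar b\in\cD$, \eqref{local} shows that $\chi d\in H^2$. So $\ell\in H^2$, its trace is $b$, and $w:=z-\ell\in X_0$. We have
\[
(k^2-\Delta)(\chi d)=-2\nabla\chi\cdot\nabla d-d\,\Delta\chi,
\]
whose norm is at most $c_\varepsilon k^{1/2}\|b\|_\partial$ by \eqref{dH1}. We apply \eqref{layer} and \eqref{chi} to the other part of $\ell$. Together with \eqref{b}, this gives
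\begin{align*}
\|(k^2-\Delta)\ell\|&\leq(c\,\varepsilon k^{3/2}+c_\varepsilon k)\|b\|_\partial\\
&\leq(c\,\varepsilon+c_\varepsilon k^{-1/2})\|h\| .
\end{align*}
Choose first $\varepsilon$ small and then $k$ large, so that the last factor is at most $\frac14$. With \eqref{z}, this proves \eqref{approx} and Lemma~\ref{lem4}. \hfill$\blacksquare$

\section{An Example}\label{sec7}

Consider the L-shaped domain $\Omega=(-1,1)^2\setminus[0,1)^2$, with any $\lambda$ and $f=0$. It has an angle $3\pi/2$ at the origin. By Corollary~\ref{cor}, the $H^2$ conclusion of \cite{Source} fails on $\Omega$ for every bounded finite-rank feedback. By Theorem~\ref{thm1}(iii) with $\cO=\Omega$, such a feedback still gives max-norm stability at any rate.

To obtain $H^2$ stability, fix $\delta\in(0,\frac12)$ and round off the corner:
\[
\cO:=\Omega\cup\{x\in[0,\delta)^2:|x-(\delta,\delta)|>\delta\}.
\]
This Lipschitz domain satisfies a uniform exterior ball condition, so it is regular. Let $\cB$ be the disc of radius $\delta$ centered at the origin, and take the profiles from Lemma~\ref{lem2}. Since $\partial\Omega\setminus\cB\subset\partial\cO$, both terms of \eqref{law} vanish on $\partial\Omega\setminus\cB$. Theorem~\ref{thm1}(i) thus gives $H^2$ stability at any rate, with actuation on two segments of arbitrarily small length $\delta$.

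\section{Conclusion and Perspectives}\label{sec8}

Static boundary feedback, of infinite rank in general, stabilizes the heat equation in $H^2$ at any rate on every bounded domain. Finitely many actuators always suffice for the max norm. On Lipschitz domains, they suffice for the $H^2$ estimate \eqref{goal} exactly when the domain is regular, and a finite-dimensional output feedback is then available.

Some questions remain. We do not know whether \eqref{apriori} can be dropped from Theorem~\ref{thm3}(b), that is, whether Corollary~\ref{cor} holds without sources on every Lipschitz domain. We have not estimated the growth of $\Gamma$ with $\sigma$, nor studied the sensitivity of the potential term to delays or discretization.

\appendix

\subsection{Proof of Lemma \ref{lem1}}\label{appA}

(i) Taking $\Phi\in C_c^\infty(\Omega)$ in \eqref{weak} gives $(1-\Delta)\cG h=h$. So $\cG$ is injective, and it is bounded from $L^2$ to $H_\Delta$. If $W,W'$ correspond to $h,h'$, then $\langle\cG h,h'\rangle=\langle W,W'\rangle_{H^1(\cO)}$, so $\cG$ is symmetric. It is compact on $L^2$ because $H^1_0(\cO)$ embeds compactly in $L^2(\cO)$. The claims follow from $\cA=1+\lambda-\cG^{-1}$ and, for $w=\cG h$, from
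\begin{equation}\label{form}
\langle(1+\lambda-\cA)w,w\rangle=\|W\|_{H^1(\cO)}^2\geq\|w\|_{H^1}^2 .
\end{equation}

(ii) If $w=\cG h$, then $\cP w=w$. Conversely, $(1-\Delta)(w-\cP w)=0$ for every $w\in H_\Delta$. If also $w-\cP w\in H^1_0$, then $w=\cP w\in D(\cA)$.

(iii) Here $w=\cG h$ with $h=(1-\Delta)w\in L^p$. In $\cO$, the function $(1-\Delta)W$ is the extension of $h$ by zero. Hence $W\in W^{2,p}(\cO)$, and $\|W\|_{W^{2,p}(\cO)}\leq c\|h\|_p$ by the closed graph theorem. Restricting to $\Omega$ gives \eqref{elliptic}.

(iv) We use Nash's argument \cite{Nash}. Let $\tau>0$, and let $w\in D(\cA)$ solve $w-\tau\Delta w=\phi$ with $\phi\leq1$. Let $W$ be the extension of $w$ given by \eqref{weak}, and take $\Phi=(W-1)^+\in H^1_0(\cO)$. Then
\[
-\int_\Omega\Phi\,\Delta w=\int_{\cO}|\nabla\Phi|^2+\int_{\cO\setminus\Omega}W\Phi\geq0 .
\]
Hence $\int_\Omega(w-\phi)(w-1)^+\leq0$, which implies $w\leq1$. Applying this to $\pm\phi$ shows that $(I-\tau(\cA-\lambda))^{-1}$ is an $L^\infty$ contraction. By the exponential formula, so is $e^{t(\cA-\lambda)}$. By symmetry, it is also an $L^1$ contraction.

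The embedding $H^1_0(\cO)\subset L^{2\nu/(\nu-2)}(\cO)$, H\"older's inequality, and \eqref{form} give, for $w\in D(\cA)$,
\[
\|w\|^{2+4/\nu}\leq c\,\langle(1+\lambda-\cA)w,w\rangle\,\|w\|_1^{4/\nu}.
\]
For $h\neq0$, the function $E(t):=\|e^{t(\cA-\lambda-1)}h\|^2$ therefore satisfies
\[
\dot E\leq-c\,E^{1+2/\nu}\|h\|_1^{-4/\nu},
\]
so $E(t)\leq ct^{-\nu/2}\|h\|_1^2$. By duality, \eqref{ultra} holds for $(p,q)=(2,\infty)$. It also holds for $(2,2)$ and $(\infty,\infty)$. The Riesz--Thorin theorem gives the remaining cases. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem2}}\label{appB}

For each distinct value $\mu$ among $\mu_1,\dots,\mu_N$, let $I_\mu:=\{i\leq N:\mu_i=\mu\}$, and let $m_\mu\leq m$ be its cardinality. Define $\beta_\mu:C_c^\infty(\cB)\to\R^{m_\mu}$ by
\[
\beta_\mu(\theta):=\big(\langle(\bA-\mu)\theta,\varphi_i\rangle\big)_{i\in I_\mu}.
\]
Suppose that $\beta_\mu$ is not onto. Then some eigenfunction $\varphi\neq0$ for $\mu$ satisfies $\langle(\bA-\mu)\theta,\varphi\rangle=0$ for all $\theta\in C_c^\infty(\cB)$. The extension of $\varphi$ by zero solves $(\Delta+\lambda-\mu)\varphi=0$ in $\cB$ in the sense of distributions, so it is real-analytic there. It vanishes on the nonempty open set $\cB\setminus\bar\Omega$, and hence on $\cB$. But $\varphi$ is real-analytic on the connected set $\Omega$, which meets $\cB$. Thus $\varphi=0$, a contradiction.

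Choose a finite-dimensional space $\mathcal F\subset C_c^\infty(\cB)$ on which every $\beta_\mu$ is onto. For each $\mu$,
\[
(\theta_1,\dots,\theta_m)\mapsto\det\big(\beta_\mu(\theta_1),\dots,\beta_\mu(\theta_{m_\mu})\big)
\]
is a nonzero polynomial on $\mathcal F^m$. Take a point at which the product of these polynomials does not vanish. For every $\mu$, the rows of $B$ indexed by $I_\mu$ are then independent. Since $A_o$ is diagonal, this is the Hautus condition for controllability. \hfill$\blacksquare$

\begin{thebibliography}{99}
\footnotesize
\bibitem{LT} I.~Lasiecka and R.~Triggiani, ``Stabilization and structural assignment of Dirichlet boundary feedback parabolic equations,'' \emph{SIAM J. Control Optim.}, vol.~21, pp.~766--803, 1983.
\bibitem{LPT} I.~Lasiecka, B.~Priyasad, and R.~Triggiani, ``Maximal $L^p$-regularity for an abstract evolution equation with applications to closed-loop boundary feedback control problems,'' \emph{J. Differential Equations}, vol.~294, pp.~60--87, 2021.
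\bibitem{Priyasad} B.~Priyasad, ``Finite-dimensional localized boundary feedback stabilization of linear parabolic equations with dynamic boundary conditions,'' arXiv:2612.35908, 2026.
\bibitem{Barbu} V.~Barbu, ``Boundary stabilization of equilibrium solutions to parabolic equations,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~2416--2420, 2013.
\bibitem{Munteanu} I.~Munteanu, ``Stabilisation of parabolic semilinear equations,'' \emph{Int. J. Control}, vol.~90, pp.~1063--1076, 2017.
\bibitem{LMP} H.~Lhachemi, I.~Munteanu, and C.~Prieur, ``Boundary output feedback stabilization for 2-D and 3-D parabolic equations,'' \emph{Automatica}, vol.~176, Art.~no.~112259, 2025.
\bibitem{Liu} K.~Liu, H.-C.~Zhou, Z.-J.~Han, and X.~Peng, ``Observer design and boundary output feedback stabilization for semilinear parabolic system over general multidimensional domain,'' arXiv:2601.11948, 2026.
\bibitem{VK} R.~Vazquez and M.~Krsti\'c, ``Explicit output-feedback boundary control of reaction-diffusion PDEs on arbitrary-dimensional balls,'' \emph{ESAIM: COCV}, vol.~22, pp.~1078--1096, 2016.
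\bibitem{Belhadjoudja} M.~C.~Belhadjoudja, ``Backstepping control of PDEs on domains with graph-monotone boundaries,'' arXiv:2602.10876, 2026.
\bibitem{Fursikov} A.~V.~Fursikov, ``Stabilizability of a quasi-linear parabolic equation by means of a boundary control with feedback,'' \emph{Sb. Math.}, vol.~192, pp.~593--639, 2001.
\bibitem{Vazquez} R.~Vazquez, ``Output-feedback boundary control of reaction--diffusion PDEs on arbitrary Lipschitz domains: A target-domain approach,'' arXiv:2606.16345, 2026.
\bibitem{Source} M.~A.~Ouchdiri, M.~C.~Belhadjoudja, M.~Maghenem, S.~Benjelloun, and A.~Saoud, ``$H^2$ stabilization of the 2-D and 3-D heat equation via modal decomposition,'' arXiv:2604.25909, 2026.
\bibitem{LP} H.~Lhachemi and C.~Prieur, ``Output feedback stabilization of reaction--diffusion equations in $H^2$-norm,'' \emph{IEEE Trans. Autom. Control}, 2026, doi:10.1109/TAC.2026.3688198.
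\bibitem{Kac} M.~Kac, ``On some connections between probability theory and differential and integral equations,'' in \emph{Proc. 2nd Berkeley Symp. Math. Statist. Probab.}, pp.~189--215, 1951.
\bibitem{KS} T.~Sh.~Kal'menov and D.~Suragan, ``To spectral problems for the volume potential,'' \emph{Dokl. Math.}, vol.~80, pp.~646--649, 2009.
\bibitem{RS} M.~Ruzhansky and D.~Suragan, ``On Kac's principle of not feeling the boundary for the Kohn Laplacian on the Heisenberg group,'' \emph{Proc. Amer. Math. Soc.}, vol.~144, pp.~709--721, 2016.
\bibitem{Sakawa} Y.~Sakawa, ``Feedback stabilization of linear diffusion systems,'' \emph{SIAM J. Control Optim.}, vol.~21, pp.~667--676, 1983.
\bibitem{KF} R.~Katz and E.~Fridman, ``Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs,'' \emph{Automatica}, vol.~122, Art.~no.~109285, 2020.
\bibitem{Niane} M.~T.~Niane, G.~Bayili, A.~S\`ene, A.~S\`ene, and M.~Sy, ``Is it possible to cancel singularities in a domain with corners and cracks?'' \emph{C. R. Math.}, vol.~343, pp.~115--118, 2006.
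\bibitem{Grisvard} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem{Adolfsson} V.~Adolfsson, ``$L^2$-integrability of second order derivatives for Poisson's equation in nonsmooth domains,'' \emph{Math. Scand.}, vol.~70, pp.~146--160, 1992.
\bibitem{Pazy} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.
\bibitem{EN} K.-J.~Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{CD} M.~Costabel and M.~Dauge, ``Maxwell and Lam\'e eigenvalues on polyhedra,'' \emph{Math. Methods Appl. Sci.}, vol.~22, pp.~243--258, 1999.
\bibitem{Rudin} W.~Rudin, \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.
\bibitem{Nash} J.~Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{Amer. J. Math.}, vol.~80, pp.~931--954, 1958.
\end{thebibliography}
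\end{document}
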